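# A Short Proof of the Divide-and-Conquer Bounds for Preemptive Scheduling with Controllable Processing Times

Claude

*Autonomous unpublished manuscript*

### —An Approach via Overload Differences—

**Abstract**

Shakhlevich, Shioura and Strusevich minimize the total compression cost of a preemptive schedule by recursively decomposing a linear program over a polymatroid. We give a short proof of their decomposition theorem and of the running times they derive from it. For a feasible instance with $n$ jobs and nonnegative costs, the optimal compressions are the consecutive differences of $n+1$ numbers. Each number is the maximum overload of a set of jobs, and one bisection finds them all. The total time is $O(T(n)\log n)$, provided that at every stage a set of maximum overload can be found, and the instance split along it, in superadditive time $T(n)\ge n$. For $m$ identical machines with a common release date, the argument also lowers the bound from $O(n\log m\log n)$ to $O(n\log n)$.

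## 1 Introduction

This paper gives a simpler proof of the results of Shakhlevich, Shioura and Strusevich [12] on preemptive scheduling with controllable processing times.

**Our Problems** Jobs $N=\{1,\dots,n\}$ are to run on $m\le n$ machines with speeds $s_1\ge\dots\ge s_m$. Preemption and migration are allowed, but at any moment a job uses at most one machine and a machine serves at most one job. Job $j$ must run inside its window $W_j=[r(j),d(j)]$. Its processing requirement $p(j)$ is chosen between given bounds $0\le\underline p(j)\le\overline p(j)$, at cost $w(j)(\overline p(j)-p(j))$, where $w(j)\ge0$. We seek schedulable requirements of least total cost.

We use the problem names of [12]. The machines are Single or Ide (one or several, of speed 1) or Uni (arbitrary speeds). Release and due dates are common (SameR, SameD) or arbitrary (ArbR, ArbD). A common release date is taken to be $0$.

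Write $p(X)=\sum_{j\in X}p(j)$ and $S_h=s_1+\dots+s_{\min\{h,m\}}$, with $S_0=0$. We start from the same classical fact as [12] (see [3, 13]): a vector $p\ge0$ is schedulable if and only if $p(X)\le\varphi(X)$ for all $X\subseteq N$, where

$$\varphi(X)=\int S_{|\{j\in X\,:\,t\in W_j\}|}\,dt. \tag{1.1}$$

This function is submodular because $S_h$ is concave in $h$. Each problem is therefore an instance of

$$\text{(LP)}\qquad\text{Maximize }\sum_{j\in N}w(j)p(j)\quad\text{subject to}\quad p(X)\le\varphi(X)\ \ (X\subseteq N),\quad \underline p\le p\le\overline p .$$

Throughout, we assume that (LP) is feasible, or equivalently that $\underline p$ is feasible. Running times refer to a random access machine with unit-cost real arithmetic, and $\log x$ means $\max\{1,\log_2x\}$.

**Previous Results** The main results of [12] are a decomposition theorem for (LP) (Theorem 1.1 there), a general bound with a logarithmic overhead (Theorem 2.2 there), and the four bounds in Table 1. The same authors develop the method in [15, 16] and survey it in [17]. The single-machine bound was known earlier for integer data [14].

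| Problem | Shakhlevich et al. [12] | This paper |
|---|---|---|
| Single-ArbR-ArbD | $O(n\log n)$ | same (Theorem 3.1) |
| Ide-SameR-ArbD | $O(n\log m\log n)$ | $O(n\log n)$ (Theorem 4.1) |
| Uni-SameR-ArbD | $O(mn\log n)$ | same (Theorem 4.2) |
| Uni-SameR-SameD | $O(\min\{n\log n,\ n+m\log m\log n\})$ | same (Theorems 5.1, 5.2) |

*Table 1: The bounds of [12] and those proved here.*

We know of no earlier $O(n\log n)$ bound for Ide-SameR-ArbD. Three more problems listed in [12] are special cases of those in the table. For the last two, Ide-ArbR-ArbD and Uni-ArbR-ArbD, [12] only quotes bounds obtained by parametric flow [9], and we do not treat them.

The proof in [12] imports four results from polymatroid theory [4]: the rank formula for a polymatroid cut by a box, the greedy theorem, a direct-sum lemma, and a min-max formula for the unweighted problem. It then recurses on linear programs, fixing variables and combining partial solutions. For parallel machines with arbitrary due dates, it also adapts earlier scheduling algorithms to machines with restricted availability.

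**Our Approach and Results** Number the jobs so that $w(1)\ge\dots\ge w(n)$, breaking ties by input order. For $k=0,\dots,n$, let $N_k=\{1,\dots,k\}$ and

$$u_k(j)=\begin{cases}\overline p(j)&(j\le k),\\ \underline p(j)&(j>k),\end{cases}\qquad\quad e_k=\max_{X\subseteq N}\{u_k(X)-\varphi(X)\}.$$

Thus $e_k$ is the maximum *overload* when the $k$ most expensive jobs are uncompressed and all others are fully compressed. A set attaining the maximum is *$k$-critical*. Since $\underline p$ is feasible, $e_0=0$ and $\emptyset$ is $0$-critical.

**Theorem 1.1.** *Let $\varphi$ be submodular with $\varphi(\emptyset)=0$, let $w\ge0$, and let (LP) be feasible. Then*

$$q(k)=\overline p(k)-(e_k-e_{k-1})\qquad(k\in N) \tag{1.2}$$

*is an optimal solution. For $0\le k\le n$, a set $X$ is $k$-critical if and only if*

$$q(X)=\varphi(X),\qquad q=\overline p\ \text{ on }N_k\setminus X,\qquad q=\underline p\ \text{ on }X\setminus N_k. \tag{1.3}$$

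This contains Theorem 1.1 of [12]. The hypothesis there is that $X$ minimizes

$$\varphi(X)+\overline p(N_k\setminus X)-\underline p(X\setminus N_k)=\overline p(N_k)-\{u_k(X)-\varphi(X)\},$$

which means that $X$ is $k$-critical. The conclusion there is (1.3) for some optimal solution. Ties cause no difficulty, as every set $\{j: w(j)\ge w(i)\}$ is one of the $N_k$.

The simplification comes from using (1.2) as the algorithm. The recursion only has to compute the numbers $e_k$, so it fixes no variables, solves no smaller linear programs and combines no solutions. On parallel machines it needs no scheduling algorithm either. Theorem 1.1 itself follows from one identity and the fact that tight sets are closed under union. Besides (1.1), the only results we import are linear-time selection [1] and, for a single machine, linear-time set union on a path [5].

Several ingredients are known. Formula (1.2) is Edmonds' greedy solution [2] and appears in another form inside the proof in [12]. Menezes and Plaxton [10] evaluate such differences directly for one machine with a common release date. Arguing with tight sets is standard [2, 4]. Lemma 2.1 is a case of Topkis's monotonicity principle [18], and divide-and-conquer over nested optimizers is familiar from parametric cuts and submodular minimization [6, 8]. Halving the weight order and splitting along a critical set are taken from [12].

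**Organization of This Paper** Section 2 presents the bisection and proves Theorem 1.1. Section 3 treats a single machine, Sect. 4 parallel machines with a common release date, and Sect. 5 uniform machines with common release and due dates.

## 2 Bisection Technique for Polymatroid Optimization

In this section $\varphi$ is any submodular function with $\varphi(\emptyset)=0$. A set $X$ is *tight* for a feasible vector $p$ if $p(X)=\varphi(X)$. If $X$ and $Y$ are tight, then so are $X\cup Y$ and $X\cap Y$, because equality must hold throughout

$$p(X)+p(Y)=p(X\cup Y)+p(X\cap Y)\le\varphi(X\cup Y)+\varphi(X\cap Y)\le\varphi(X)+\varphi(Y).$$

We first deduce from Theorem 1.1 that critical sets can be chosen nested.

**Lemma 2.1.** *Let $a\le k\le b$. If $A$ is $a$-critical, $B$ is $b$-critical and $A\subseteq B$, then some $k$-critical set lies between $A$ and $B$.*

*Proof.* Take any $k$-critical set $X$. We check (1.3) for $X'=(X\cup A)\cap B$. This set is tight for $q$, since $X$, $A$ and $B$ are. A job $j\le k$ outside $X'$ is outside $X$ or outside $B$, so $q(j)=\overline p(j)$. A job $j>k$ in $X'$ is in $X$ or in $A$, so $q(j)=\underline p(j)$. □

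The algorithm sets $X_0=\emptyset$, finds an $n$-critical set $X_n$, and calls Bisect$(0,n)$.

> **Bisect$(a,b)$.** If $b-a\le1$, return. Otherwise put $k=\lfloor(a+b)/2\rfloor$, and let $X_k$ maximize $u_k(X)-\varphi(X)$ subject to $X_a\subseteq X\subseteq X_b$. Call Bisect$(a,k)$ and Bisect$(k,b)$.

By Lemma 2.1, every $X_k$ is $k$-critical. Hence $e_k=u_k(X_k)-\varphi(X_k)$, and (1.2) gives the answer.

To state the running time, define the *minor* $(A,B)$, for $A\subseteq B$, to be the function $\psi(Y)=\varphi(A\cup Y)$ on the ground set $J=B\setminus A$. Its size is $\nu=|J|$. To *split* it at $k$ is to

- find a set $Y\subseteq J$ maximizing $u_k(Y)-\psi(Y)$, together with the value $\psi(Y)$, and
- form the minors $(A,A\cup Y)$ and $(A\cup Y,B)$.

**Theorem 2.2.** *Under the assumptions of Theorem 1.1, suppose that each minor of size $\nu\ge1$ met by the algorithm can be split in $O(T(\nu))$ time, where $T(\nu)\ge\nu$ and $T(\nu)+T(\nu')\le T(\nu+\nu')$. Then, given the initial minor $(\emptyset,N)$, problem (LP) can be solved in $O(T(n)\log n)$ time.*

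*Proof.* Sort the weights. One split finds $X_n$. Each call of Bisect makes at most one split, and takes constant time if its ground set is empty. There are $O(n)$ calls, at $O(\log n)$ depths. Since $X_0\subseteq\dots\subseteq X_n$, the ground sets $X_b\setminus X_a$ at one depth are disjoint, so each depth costs $O(T(n))$.

The splits supply the values $\varphi(X_k)$, and the terminal calls list the sets $X_k\setminus X_{k-1}$. Passing from $u_{k-1}(X_{k-1})$ to $u_k(X_k)$ changes one coordinate and adds the jobs of $X_k\setminus X_{k-1}$. So all $e_k$, and then $q$, are obtained in $O(n)$ further time. □

This is Theorem 2.2 of [12], with $T=\mathrm T_{\rm feas}$. We have written out what the recurrence there uses: $T$ is superadditive, and subproblems can be formed and treated within the same bound. A split asks no more than this. The function $\psi-\psi(\emptyset)$ with bounds $u_a\le p\le u_b$ is an instance of (LP) on $J$, feasible because $X_a$ is $a$-critical. The set $Y$ is a critical set of that instance.

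It remains to prove Theorem 1.1.

*Proof of Theorem 1.1.* For every feasible $p$, every $k$ and every $X\subseteq N$,

$$(\overline p-p)(N_k)-\{u_k(X)-\varphi(X)\}=\{\varphi(X)-p(X)\}+(\overline p-p)(N_k\setminus X)+(p-\underline p)(X\setminus N_k). \tag{2.1}$$

The three terms on the right are nonnegative. Hence $(\overline p-p)(N_k)\ge e_k$.

Start from $\underline p$ and raise the coordinates $1,\dots,n$ in turn, each as far as feasibility permits. Call the result $g$. If $g(j)<\overline p(j)$, then coordinate $j$ was stopped by a tight set $Z_j\ni j$. No coordinate in $Z_j$ can rise afterwards, so $Z_j$ is tight for $g$, and $g=\underline p$ on $Z_j\setminus N_j$.

Let $X$ be the union of these sets $Z_j$ over $j\le k$. For this $X$ and $p=g$, all three terms on the right of (2.1) vanish. Therefore $(\overline p-g)(N_k)=e_k$ for every $k$, that is, $g=q$.

With $w(n+1)=0$, the compression cost of $p$ equals $\sum_{k=1}^n(w(k)-w(k+1))\,(\overline p-p)(N_k)$. The vector $q$ minimizes every summand, so it is optimal. For $p=q$, the left side of (2.1) vanishes exactly when $X$ is $k$-critical, and the right side exactly when (1.3) holds. □

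In each application it now suffices to store and split minors. We write $u$ for $u_k$. The sorted lists used below are prepared once, in $O(n\log n)$ time, and a split divides them between the two new minors in linear time.

## 3 Single Machine with Arbitrary Release/Due Dates

By (1.1), $\varphi(X)$ is the length of the union of the windows of $X$. To represent the minor $(A,B)$, cut the windows of $A$ out of the time axis and close the gaps. Then $\psi(Y)=\varphi(A)+\lambda(Y)$, where $\lambda(Y)$ is the length of the union of the shortened windows of $Y$. We keep the notation $W_j=[r(j),d(j)]$ for these windows, which may be single points.

We store $\varphi(A)$ and the sorted endpoints of the windows of $J$. Cutting preserves their order. So, once $Y$ is known, one scan yields $\psi(Y)$ and both new minors.

To find $Y$ we use, up to the direction of time, the filling rule of Hochbaum and Shamir [7], as do [12, 16]. Treat the jobs of $J$ in order of due date. Give job $j$ the earliest idle time in $W_j$, until it has received $u(j)$ or $W_j$ is full. Let $y(j)$ be the amount it receives.

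If $y(j)<u(j)$, let $I_j\supseteq W_j$ be the longest interval ending at $d(j)$ that is full just after $j$ is treated. Every job $i$ running in $I_j$ has $W_i\subseteq I_j$. Indeed, $d(i)\le d(j)$ by the order of treatment. Also, had $i$ been released before $I_j$ begins, it would have taken the idle time immediately preceding $I_j$.

Let $U$ be the union of the intervals $I_j$, and put $Y=\{i\in J:W_i\subseteq U\}$. Then $y=u$ outside $Y$. Moreover $y(Y)\ge\lambda(Y)$, because the jobs of $Y$ fill $U$. For every $Z\subseteq J$ we have $y(Z)\le\lambda(Z)$, and so

$$u(Z)-\lambda(Z)\le(u-y)(Z)\le(u-y)(Y)\le u(Y)-\lambda(Y).$$

Thus $Y$ is a maximizer.

For the running time, divide the axis into slots at the distinct endpoints, with an unbounded last slot. Each slot fills from its left end. Keep the slots in a disjoint-set structure. When a slot becomes full, unite its set with that of its right neighbor, and let each set record its first and last slot.

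A find on the slot starting at $r(j)$ then locates the earliest idle time from $r(j)$ on. If $j$ falls short, it also gives the left end of $I_j$. Each filling step finishes a job or fills a slot, so there are $O(\nu)$ operations. Gabow and Tarjan [5] perform $O(\nu)$ unions and finds in $O(\nu)$ time when the unions follow the edges of a tree on $O(\nu)$ elements known in advance. Here the tree is a path. A final scan gives $U$ and $Y$, so Theorem 2.2 applies with $T(\nu)=\nu$.

**Theorem 3.1.** *Single-ArbR-ArbD can be solved in $O(n\log n)$ time.*

## 4 Parallel Machines with the Same Release Dates and Arbitrary Due Dates

### 4.1 Identical Machines

Here (1.1) says that $\varphi(X)$ is the sum of the $m$ largest due dates in $X$, or of all of them if $|X|<m$. Let $\operatorname{top}_\mu V$ denote the sum of the $\mu$ largest members of a multiset $V$. We store a minor as a constant $c$ and a sorted multiset $D$ of $\mu=\min\{m,\nu\}$ numbers such that

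$$\psi(Y)=c+\operatorname{top}_\mu D_Y ,$$

where $D_Y$ is $D$ together with the due dates of $Y$. Initially $c=0$ and $D$ consists of $m$ zeros.

The minor $(A,A\cup Y)$ inherits $D$, and the minor $(A\cup Y,B)$ takes the $\mu$ largest members of $D_Y$ instead. If a new minor has size $\nu'<\mu$, the $\mu-\nu'$ largest members of its multiset are counted for every subset of its ground set. We remove them and add their sum to $c$. All this takes $O(\nu)$ time.

To find $Y$, write $x^+=\max\{x,0\}$ and use the standard formula (see, e.g., [11])

$$\operatorname{top}_\mu V=\min_{t\in\mathbb R}\Big\{\mu t+\sum_{v\in V}(v-t)^+\Big\}\qquad(|V|\ge\mu\ge1).$$

It holds because $v\le t+(v-t)^+$ for each of the $\mu$ largest members, and the two sides agree when $t$ is the $\mu$-th largest member. For fixed $t$, the jobs can now be chosen independently. Hence $\max_Y\{u(Y)-\psi(Y)\}=\max_tG(t)-c$, where

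$$G(t)=\sum_{j\in J}\big(u(j)-(d(j)-t)^+\big)^+-\mu t-\sum_{v\in D}(v-t)^+ .$$

If $t$ maximizes $G$, then $Y=\{j\in J:u(j)>(d(j)-t)^+\}$ is a maximizer.

The function $G$ is piecewise linear and attains its maximum at a member of $D_J$. Its slope rises by one at each $d(j)-u(j)$ and falls by one at each member of $D_J$. We keep $J$ sorted by each of $d$, $d-\overline p$ and $d-\underline p$. Merging sublists then puts the breakpoints in order, and one scan maximizes $G$. Theorem 2.2 applies with $T(\nu)=\nu$.

**Theorem 4.1.** *Ide-SameR-ArbD can be solved in $O(n\log n)$ time.*

### 4.2 Uniform Machines

List the ground set as $j_1,\dots,j_\nu$ by nonincreasing due date, and put $J_i=\{j_1,\dots,j_i\}$. We store a minor in the form

$$\psi(Y)=\sum_{i=0}^{\nu}f_i(|Y\cap J_i|),$$

where each $f_i$ is constant from $m$ on and is kept as a table of $m+1$ values. By (1.1), we may start with $f_0=0$ and $f_i(h)=(d(j_i)-d(j_{i+1}))S_h$, where $d(j_{n+1})=0$.

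We find $Y$ by dynamic programming (cf. [15]). Take nodes $(i,h)$ for $0\le i\le\nu$ and $0\le h\le m$, with weight $-f_i(h)$. From $(i-1,h)$ draw an arc of weight $0$ to $(i,h)$, and an arc of weight $u(j_i)$ to $(i,\min\{h+1,m\})$. The paths from $(0,0)$ to the last layer correspond to the sets $Y\subseteq J$, and the path of $Y$ has weight $u(Y)-\psi(Y)$. A heaviest path is found in $O(m\nu)$ time.

Each new minor forces in a set $F$ and has a ground set $J'$, where $(F,J')$ is $(\emptyset,Y)$ or $(Y,J\setminus Y)$. For $Z\subseteq J'$, the $i$-th term becomes $f_i(|F\cap J_i|+|Z\cap J_i|)$. This is a shifted table attached to the prefix $J'\cap J_i$ of $J'$. Adding the tables attached to the same prefix restores the stored form in $O(m\nu)$ time. Theorem 2.2 applies with $T(\nu)=m\nu$.

**Theorem 4.2.** *Uni-SameR-ArbD can be solved in $O(mn\log n)$ time.*

## 5 Uniform Parallel Machines with the Same Release/Due Dates

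With common due date $d$, formula (1.1) reads $\varphi(X)=dS_{|X|}$.

### 5.1 The First Bound

Since $\psi(Y)=dS_{|A|+|Y|}$, we store only $|A|$ and the set $J$ sorted by $\overline p$ and by $\underline p$. Among sets of a given size, the best consists of the jobs with the largest values of $u$. A merge sorts $J$ by $u$, and a scan finds the best size. Theorem 2.2 applies with $T(\nu)=\nu$.

**Theorem 5.1.** *Uni-SameR-SameD can be solved in $O(n\log n)$ time.*

### 5.2 The Second Bound

We avoid sorting the jobs by reducing the instance to fewer than $m$ of them. Call $k$ *saturated* if $N$ is $k$-critical. By (1.3), this means that $q(N)=\varphi(N)$ and $q=\underline p$ outside $N_k$. So every index above a saturated one is saturated. If $0$ is saturated, then $q=\underline p$ and we are done.

Enlarging a set of at least $m$ jobs to $N$ leaves $\varphi$ unchanged and does not decrease $u_k$. Hence $e_k$ is attained by $N$ or by the $h$ jobs with the largest values of $u_k$, for some $0\le h<m$. To test $k$ and find a $k$-critical set, we need only the total $u_k(N)$ and the $m$ largest values of $u_k$ in sorted order.

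Find the largest unsaturated index $a$ by binary search, starting from the range $(0,n+1)$. When the range is $(a',b')$, the jobs $j\le a'$ and $j\ge b'$ have the same value $u_k(j)$ in all remaining tests. Of these values we keep only the total and the $m$ largest. The other jobs are divided at their median in the weight order. With linear-time selection [1], a step costs $O(b'-a'+m\log m)$. The range halves at each step, so the search costs $O(n+m\log m\log n)$.

Compute an $a$-critical set $X$, in $O(n+m\log m)$ time. Since $a$ is unsaturated, $|X|<m$. The vector $q$ is now determined as follows.

- On $N_a\setminus X$ we have $q=\overline p$, by (1.3).
- For $k\le a$, Lemma 2.1 shows that $e_k$ is attained by a subset of $X$. So $e_0,\dots,e_a$ are maximum overloads of the instance with job set $X$. By (1.2), the algorithm of Theorem 5.1 applied to that instance gives $q$ on $N_a\cap X$, in $O(m\log m)$ time.
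- If $a<n$, then $a+1$ is saturated. Thus $q=\underline p$ outside $N_{a+1}$, and the equation $q(N)=\varphi(N)$ gives $q(a+1)$.

**Theorem 5.2.** *Uni-SameR-SameD can be solved in $O(n+m\log m\log n)$ time.*
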